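# The height of Ward's dendrogram for growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dendrogram is read by comparing its heights with what noise alone would produce. We determine these heights for Ward's linkage when the sample size $n$ and the dimension $d$ both grow. For standard Gaussian data with $d\ge n^{1+\epsilon}$, the merge made when $N$ clusters remain has height
$$d+\tfrac{2\sqrt2}{3\log 2}\sqrt d\,\big[(\log n)^{3/2}-(\log N)^{3/2}\big]+o\big(\sqrt d\,(\log n)^{3/2}\big),$$
uniformly in $N\ge(\log n)^3$. The root has height $d+\sqrt d\,(\log n)^{3/2+o(1)}$. The same formula holds on an explicit part of the tree whenever $d$ grows as a power of $n$. We deduce a sharp signal vs noise boundary for two populations with different variances. We also show that the formula is unaffected by covariance spikes far above the detection threshold of PCA.

*AMS subject classification:* 62H30, 60D05

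*Keywords:* Hierarchical clustering; Ward's linkage; Dendrogram height; Phase transition

## 1. Introduction

Hierarchical clustering returns a tree for every data set, including one that has no clusters. An analyst who sees a tall branch therefore needs to know how tall the branches of noise are. Random matrix theory answers the corresponding question for the scree plot of principal component analysis (PCA). For dendrograms the reference values are simulated. For example, the significance test of Kimes et al. [9] compares Ward's linkage value with Monte Carlo draws from a single Gaussian.

Existing theory mostly concerns well separated groups. Borysov, Hannig and Marron [2] classified the behaviors of three linkages on a mixture of two Gaussians in growing dimension, and Egashira et al. [4] extended this to more populations. Recovery under separation conditions is studied in [7,14] for Ward's linkage and in [5] for single linkage. The arguments for Ward's linkage in [2,9] bound the noise simultaneously over all subsets of a component. For $d\ge n$, this approach locates the heights inside a component only to within $d\pm O(\sqrt{nd})$, as do the extreme singular values of the data matrix. We know of no sharper earlier bound for the root.

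In this paper we follow the greedy algorithm through its roughly $\log_2 n$ generations of merges. The factor $\sqrt n$ is replaced by $(\log n)^{3/2+o(1)}$, and the profile of heights is identified with its exact constant. This answers a question raised by the motivating example of [2]: how different must two variances be for the tighter population to be assembled first?

Section 2 fixes notation and Section 3 explains the formula informally. Section 4 lists the asymptotic settings. The theorems are stated in Section 5, and open questions in Section 6. All proofs are in the Appendix.

## 2. Clustering

Agglomerative clustering starts from the singletons of $X_1,\dots,X_n\in\mathbb R^d$ and repeatedly merges the two clusters with the smallest linkage value. We identify clusters with sets of indices, and write $a,b$ for the sizes of $A,B$.

### 2.1. Ward's linkage function

Ward's linkage [13] is the increase in the within-cluster sum of squares,
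$$\Delta(A,B)=\frac{ab}{a+b}\,\|\bar X_A-\bar X_B\|^2 .$$
The distance used in [2] is $\sqrt{2\Delta}$, which gives the same tree. Let $H_N$ be the value of $\Delta$ at the merge from $N$ to $N-1$ clusters. These *heights* are monotone, $H_n\le\dots\le H_2$ [7, Corollary 6], and $H_2$ is the height of the root. For noise variance $\sigma^2$, the *level* of a height $h$ is $(h/\sigma^2-d)/\sqrt d$. We write $t_N$ for the level of $H_N$.

## 3. Motivating example

Take standard Gaussian data. To first order the points form a regular simplex [8], so the tree is decided by fluctuations. The following heuristic describes their effect.

Suppose that $N$ clusters of equal size remain. If the standardized inner products of their centroids were independent normal variables, each cluster would find a partner with inner product about $\sqrt{2\log N}$. Merging the pairs raises the standardized squared length of the centroids by this amount, and the next round of merges is correspondingly more expensive. Summing over the rounds suggests
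$$t_N\approx\sum_{j\le\log_2(n/N)}\sqrt{2\log(n2^{-j})}\approx\psi_n(N),$$
where
$$\psi_n(N)=c_0\big[(\log n)^{3/2}-(\log N)^{3/2}\big],\qquad c_0=\frac{2\sqrt2}{3\log2}=1.360\ldots$$

Now add a second sample with variance $1+\delta/\sqrt d$. Its points begin to merge near level $\delta$. One therefore expects the first sample to be essentially assembled by then exactly when $\delta$ exceeds $c_0(\log n)^{3/2}$.

The heuristic ignores two difficulties. The centroids have been selected by all earlier comparisons, so they are not independent. Also, the merges do not come in rounds, and one exceptional cluster could determine the root.

## 4. Asymptotics

Throughout, $n\to\infty$ and $d\ge n^\gamma$ for a fixed $\gamma>0$. There is no upper bound on $d$. In terms of the settings (A2)–(A5) of [2], our results have the following scope.

- If $d\ge n^{1+\epsilon}$, they concern the whole tree. This contains the range $n\sim d^\alpha$, $0<\alpha<1$, used for Ward's linkage in [2]. It lies in (A4) and approaches (A5).
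- If $d\asymp n$, which is (A3), they cover all $N\ge n^\epsilon$.
- If $d=n^\gamma$ with $\gamma<1$, which lies in (A2), they cover all levels up to any fixed fraction less than one of $c_0(\log d)^{3/2}$.

## 5. Asymptotic heights and boundaries

Constants $C$ depend only on the parameters fixed in each statement.

**Theorem 1** (*Dendrogram of noise*). *Fix $\gamma>0$ and $0<\eta<1$. Let $X_1,\dots,X_n$ be independent $N_d(\mu,\sigma^2I_d)$ with $d\ge n^\gamma$. With probability tending to 1, the following hold for every $N\le n$ such that*
$$N\ge(\log n)^{31},\qquad \psi_n(N)\le(1-\eta)\,c_0(\log d)^{3/2}.\tag{1}$$

(a) $|t_N-\psi_n(N)|\le C\sqrt{\log n}\,\log\log n$.

(b) *Among the merges made while between $N$ and $2N$ clusters remain, all but $N/(\log n)^2$ join clusters whose sizes satisfy $(a-b)^2/(ab)\le120\log\log n/\log N$.*

The error in (a) corresponds to $O(\log\log n)$ of the early rounds of Section 3. Part (b) is a quantitative form of the observation [11] that Ward's linkage favors clusters of equal size.

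For $d\ge n^{1+\epsilon}$ and small $\eta$, the second condition in (1) is automatic. In this case we can continue to the root.

**Theorem 2** (*Top of the dendrogram*). *In the setting of Theorem 1, suppose $d\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$. With probability tending to 1:*

(a) *$|t_N-\psi_n(N)|\le C\log n\log\log n$ for all $(\log n)^3\le N\le n$;*

(b) $(c_0-o(1))(\log n)^{3/2}\le t_2\le C(\log n)^{3/2}(\log\log n)^2$.

Next consider the model of [2]. Independent samples $X_1,\dots,X_n$ from $N_d(\mu_1,\sigma_1^2I_d)$ and $Y_1,\dots,Y_m$ from $N_d(\mu_2,\sigma_2^2I_d)$, with $\sigma_1\le\sigma_2$, are clustered together. Let $N_*$ be the number of clusters of the first sample just before the first merge that involves some $Y_j$. The behaviors (A\*), (B) and (AB) of [2] all begin with $N_*=1$, which is obtained there for fixed $\sigma_1<\sigma_2$.

**Theorem 3** (*Variance boundary*). *Fix $\epsilon>0$. Let $d\ge n^{1+\epsilon}$ and $2\le m\le n^{1/\epsilon}$, and put $\delta=\sqrt d\,(\sigma_2^2/\sigma_1^2-1)$. The following hold for arbitrary $\mu_1,\mu_2$.*

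(a) *If $\delta/[c_0(\log n)^{3/2}]\to\beta\in[0,\infty)$, then $\log N_*/\log n\to(1-\beta)_+^{2/3}$ in probability.*

(b) *If $\delta\ge C(\log n)^{3/2}(\log\log n)^2$, then $P(N_*=1)\to1$.*

Thus the transition from polynomially many pieces to $n^{o(1)}$ pieces occurs exactly at
$$\sigma_2^2/\sigma_1^2=1+c_0(\log n)^{3/2}/\sqrt d .$$

Finally, the null model of [9] adds a low rank part to the isotropic covariance.

**Theorem 4** (*Spiked covariance*). *Theorems 1 and 2 remain true for Gaussian data in $\mathbb R^{d+q}$ with covariance $\sigma^2\operatorname{diag}(I_d,\nu_1,\dots,\nu_q)$, provided that $q\le n$ and $\sum_j\nu_j\le\sqrt d\,n^{-1/3-\eta}$.*

For comparison, let $d\gg n$. The top eigenvalue of the Gram matrix of noise is about $d+2\sqrt{nd}$, while a spike $\nu$ produces a direction with value about $d+n\nu$. So PCA detects $\nu\gg\sqrt d\,n^{-1/2}$, the scale of the transition in [1]. The profile of Ward's heights is unchanged by spikes that are larger by a factor of almost $n^{1/6}$.

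The proofs translate whole clusters by linear combinations of the data, in directions that preserve all earlier merges. Comparing Gaussian densities then replaces the independence assumed in Section 3. The effect of translating clusters on a dendrogram was used for selective inference by Gao et al. [6], and Lemma 1 below is close to their description. The comparison of densities is in the spirit of switchings for random graphs [10] and of deformation arguments for hard-core particles [12].

## 6. Conclusions

Ward's dendrogram of high-dimensional noise has a deterministic profile on the scale $\sqrt d\,(\log n)^{3/2}$. This scale also sets the boundary at which a difference of variances determines the order of assembly. The relative errors decay only logarithmically, so the formula does not replace simulation as a source of critical values for moderate $n$.

Three questions remain open. We conjecture that $t_2\sim c_0(\log n)^{3/2}$, but our upper bound loses a factor $(\log\log n)^2$. We do not describe the top of the tree when $d\le n$. We also do not know whether the exponent $1/3$ in Theorem 4 can be lowered.

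## Appendix A. Proofs

Take $\mu=0$, $\sigma=1$ and $n$ large. Put
$$\ell=\log n,\quad L=100\sqrt\ell,\quad Q=L^2+1,\quad T=2\ell^{3/2},\quad D=\ell^9,\quad R=\ell^{10},\quad s=d^{1-\eta/2}.$$
A quantity is *negligible* if it is $O(n^{-c})$ for a constant $c>0$. Any fixed power of $\ell$ times $\sqrt{s/d}$ is negligible. Ties between linkage values have probability zero and are ignored.

Let $X$ be the $n\times d$ data matrix, and define
$$G=\frac{XX^{\mathsf T}-dI_n}{\sqrt d},\qquad e_A=\frac{1_A}{\sqrt a},\qquad G_{AB}=e_A^{\mathsf T}Ge_B,\qquad g_A=G_{AA}.$$
The *excess* of $A$ at level $t$ is $x_A(t)=g_A-t$. A cluster is *present* from the level of its creation to that of its merge, both included.

The level of $\Delta(A,B)$ is $(bg_A+ag_B-2\sqrt{ab}\,G_{AB})/(a+b)$. Hence disjoint clusters present at level $t$ satisfy
$$G_{AB}\le\theta_{AB}(t):=\frac{b\,x_A(t)+a\,x_B(t)}{2\sqrt{ab}},\tag{A.1}$$
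with equality if they merge at $t$. At such a merge $g_{A\cup B}+t=g_A+g_B$, so
$$x_{A\cup B}(t)=x_A(t)+x_B(t),\qquad g_{A\cup B}=g_A+x_B(t).\tag{A.2}$$
If both excesses are nonnegative at the merge, then also
$$G_{AB}\ge\sqrt{x_A(t)x_B(t)}.\tag{A.3}$$
Excess decreases at unit rate and adds at merges. So if $A$ is present at $t\in[t_0,t_0+\omega]$ and is the union of clusters $V$ of the partition at level $t_0$, then
$$x_A(t)\ge\sum_V\big(x_V(t_0)-\omega\big).\tag{A.4}$$

For $k\le d$, the singular values of a $k\times d$ standard Gaussian matrix lie within $\sqrt k+y$ of $\sqrt d$ with probability at least $1-2e^{-y^2/2}$ [3, Theorem II.13]. Take $y^2=24k\ell$ and a union bound. With probability $1-O(n^{-10})$, the principal submatrices of $G$ then satisfy
$$\|G_{V\times V}\|\le50\sqrt{|V|\ell}\qquad\text{whenever }|V|\le d/\ell.\tag{A.5}$$
On this event $|G_{ij}|<L$, and all merges have level above $-L+1$. We only consider levels $t\ge-L$.

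### A.1. Translating clusters

A *cut* is either the partition with a fixed number of clusters, or the partition produced by all merges up to a fixed level. Its height $h$ is that of its last merge in the first case (zero if there is none), and the prescribed height in the second.

Fix a cut and a candidate partition $\mathcal P$, with the right number of blocks in the first case. Let $\mathcal C$ be the event that the cut equals $\mathcal P$. Run the algorithm separately on each block. In the first case, let $h$ be the largest height in these runs. Define the *slack* of two blocks by
$$S(A,B)=\min\Big\{\|\bar X_{A'}-\bar X_{B'}\|^2-h'\Big(\frac1{a'}+\frac1{b'}\Big)\Big\},$$
where the minimum is over $0\le h'\le h$ and over clusters $A'\subset A$, $B'\subset B$ present at height $h'$ in the separate runs.

**Lemma 1.** *The event $\mathcal C$ holds if and only if all separate runs finish by height $h$ and all slacks are positive. Translating blocks leaves the separate runs unchanged. It changes $S(A,B)$ by an amount between the smallest and the largest change of $\|X_i-X_j\|^2$ over $i\in A$, $j\in B$.*

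**Proof.** The full run performs the merges of the separate runs in increasing order, until a pair from different blocks is cheaper than the next such merge or than $h$. Positive slack says exactly that this never happens. Under translation, the change of $\|\bar X_{A'}-\bar X_{B'}\|^2$ is the average of the changes of $\|X_i-X_j\|^2$ over $A'\times B'$. □

Call $\mathcal P$ *tame* for $X$ if (A.5) holds, every block $A$ satisfies $a\le s$ and $\|G1_A\|_\infty\le R\sqrt s$, and every union $U$ of one or two blocks satisfies $g_U\le R$.

Fix such a union $U$. Let $w$ be a fixed linear combination of $e_U$, of coordinate vectors $e_k$, and of vectors $e_B$ for blocks with $b\ge|U|$. We allow at most $2\ell$ terms, with coefficients bounded by $3R$. The linear bijection
$$\Phi X=\big(I_n+e_Uw^{\mathsf T}/\sqrt d\big)X$$
translates the points of $U$ by $v=X^{\mathsf T}w/\sqrt{|U|d}$. Let $\varphi$ be the density of $X$, and put $J(X)=|\det\Phi|\,\varphi(\Phi X)/\varphi(X)$. For every event $\mathcal A$,
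$$E\big[J(X)\,1\{\Phi X\in\mathcal A\}\big]=P(\mathcal A).\tag{A.6}$$

**Lemma 2.** *If $\mathcal P$ is tame for $X$, the following hold up to negligible errors.*

(a) *For $i\in U$ and $j\notin U$, the map $\Phi$ changes $\|X_i-X_j\|^2$ by $\sqrt{|U|}\,(w_i-w_j)$, in units of $2\sqrt d/|U|$.*

(b) *It changes $g_U$ by $2e_U^{\mathsf T}w$.*

(c) $\log J=-e_U^{\mathsf T}Gw-\frac12\|w\|^2-\frac12(e_U^{\mathsf T}w)^2$.

**Proof.** By (A.5), $G/\sqrt d$ has negligible norm on the union of $U$ and the support of $w$. In the stated units, the change $2\langle v,X_i-X_j\rangle+\|v\|^2$ equals
$$\sqrt{|U|}\,(w_i-w_j)+\sqrt{|U|/d}\,\big[(Gw)_i-(Gw)_j\big]+O(\|w\|^2/\sqrt d).$$
Each vector $e$ allowed in $w$ has $\sqrt{|U|}\,\|Ge\|_\infty\le2R\sqrt s$. This proves (a).

The increase of $\|X^{\mathsf T}e_U\|^2$, which is also the increase of $\sum_i\|X_i\|^2$, is
$$2\sqrt d\,e_U^{\mathsf T}w+2e_U^{\mathsf T}Gw+\|w\|^2+w^{\mathsf T}Gw/\sqrt d .$$
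This gives (b). Together with $\det\Phi=(1+e_U^{\mathsf T}w/\sqrt d)^d$, it gives (c). □

Let $f$ be a unit vector of the allowed form with $f_i\ge f_j$ for all $i\in U$, $j\notin U$. Put $\phi=e_U^{\mathsf T}f$, and for $0\le y\le L$ take
$$w=\frac{y}{1+\phi^2}\,f+\frac1R\,e_U .$$
If $\mathcal C$ holds and $\mathcal P$ is tame, then $\Phi$ increases all distances between $U$ and its complement. Hence $\Phi X\in\mathcal C$. If also $e_U^{\mathsf T}Gf\le-y$, then $\log J\ge y^2/(2+2\phi^2)-1-o(1)$. By (A.6),
$$P\big(\mathcal C,\ \mathcal P\text{ tame},\ e_U^{\mathsf T}Gf\le-y,\ \Phi X\in\mathcal A\big)\le3e^{-y^2/(2+2\phi^2)}\,P(\mathcal C\cap\mathcal A).\tag{A.7}$$
The factor $P(\mathcal C\cap\mathcal A)$ allows us to sum over $\mathcal P$ at no cost.

### A.2. Upper and lower concentration inequalities

A partition in the dendrogram is *admissible* if all its blocks have size at most $s$ and no point has taken part in more than $D$ merges.

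**Lemma 3.** *With probability $1-O(n^{-10})$, every admissible partition is tame and satisfies:*

1. *$e_A^{\mathsf T}Ge_k\le L$ for blocks $A$ and $k\notin A$;*
2. *$e_U^{\mathsf T}Ge_k\ge-L$ for unions $U$ of one or two blocks and $k\in U$;*
3. *$G_{AB}\le L$ for distinct blocks;*
4. *$g_A\ge-L$ for all blocks;*
5. *$G_{AB}\ge-g_A-2L\ge-2R$ for distinct blocks with $a\le b$.*

**Proof.** Apply (A.7) with $y=L$ and, respectively,
$$f=-e_k,\quad e_k,\quad -e_B,\quad e_A,\quad (e_A+e_B)/\sqrt2 .$$
In 3 and 5 we translate the smaller block $A$. Sum over $\mathcal P$, over the $O(n^3)$ choices of $(U,f)$, and over the number of clusters. With the stated probability, (A.5) holds and every tame partition in the dendrogram satisfies 1–5.

We prove tameness by induction. The singletons are tame by (A.5). Suppose that a partition is admissible and that all earlier ones satisfy 1–5.

Let $B$ be a block of the preceding partition. For $k\in B$, decompose $B\setminus\{k\}$ into the at most $D$ clusters successively joined to the cluster of $k$. Then 1 and 2 give
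$$-L\sqrt s\le(G1_B)_k\le(D+1)L\sqrt s.$$
For $k$ in another block $V$, write $(G1_B)_k=(G1_{B\cup V})_k-(G1_V)_k$. Then
$$-(D+3)L\sqrt s\le(G1_B)_k\le L\sqrt s.$$
A current block $A$ is a union of at most two preceding blocks, so $\|G1_A\|_\infty\le2(D+3)L\sqrt s\le R\sqrt s$.

Summing over the merges $(A',B')$ inside $A$ and using 3,
$$ag_A=\sum_{i\in A}G_{ii}+\sum2\sqrt{a'b'}\,G_{A'B'}\le a(D+1)L .$$
At most one current block is new, so two current blocks have $G_{AB}\le\sqrt2L$. Thus $g_U\le(D+3)L\le R$. □

The next lemma shows that a cluster cannot have too many nearly eligible partners.

**Lemma 4** (*Packing*). *Fix $t\in[-L,T]$. With probability $1-O(n^{-10})$, if the cut at level $t$ is admissible, then for every $\theta\ge1$ and every block $A$ with $g_A\le2T$,*
$$\#\{B\ne A:\ a\le b\le2a,\ \theta_{AB}(t)\le\theta\}\le CTe^{\theta^2/2}.$$

**Proof.** It suffices to treat integer values $\theta^2\le2\ell+1$. Fix $\mathcal P$, $A$ and $\theta$, and let $M$ be the number of blocks counted. Let $\mathcal C'\subset\mathcal C$ be the event that $\mathcal P$ is tame, satisfies 1–5, and has $g_A\le2T$. Put $k=\lceil\ell\rceil$, $\kappa=k/T$ and $\theta'=\theta+2\kappa$. Measure slack in units of $2\sqrt d/a$.

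Taking $A'=A$, $B'=B$ and $h'=h$ in the definition of slack shows that a counted block satisfies
$$0<S(A,B)\le\sqrt{a/b}\,(\theta-G_{AB}).$$
Let $y_B$ be the least positive multiple of $\kappa/4$ for which
$$S(A,B)+\kappa-y_B\sqrt{a/b}\in[\kappa/4,\kappa/2].$$
Then $G_{AB}+y_B\le\theta'$. In particular $y_B\le3R$.

Fix a set $\mathcal S$ of $k$ blocks and fix values $(y_B)_{B\in\mathcal S}$. Consider the part of $\mathcal C'$ on which these blocks are counted and produce these values. Apply $\Phi$ with
$$U=A,\qquad w=\kappa e_A+\sum_{B\in\mathcal S}y_Be_B .$$
By Lemmas 1 and 2, the image lies in the event
$$\mathcal A_{\mathcal S}=\mathcal C\cap\big\{\mathcal S\text{ is the set of blocks }B\text{ with }S(A,B)<3\kappa/4\big\}.$$
These events are disjoint for different $\mathcal S$. Since $\kappa g_A\le2k$, Lemma 2(c) gives
$$-\log J\le3k+\sum_{B\in\mathcal S}\big(y_BG_{AB}+y_B^2/2\big)\le3k+\sum_{B\in\mathcal S}\big(y_B\theta'-y_B^2/2\big).$$
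As $\theta\kappa=O(1)$, the sum of $e^{y\theta'-y^2/2}$ over the multiples $y$ of $\kappa/4$ is at most $Ce^{\theta^2/2}/\kappa$. Use (A.6), and sum first over $(y_B)$ and then over $\mathcal S$:
$$E\Big[1_{\mathcal C'}\binom Mk\Big]\le\Big(\frac{C_1Te^{\theta^2/2}}k\Big)^kP(\mathcal C).$$
Since $\binom Mk\ge(M/k)^k$ for $M\ge k$, we obtain
$$P\big(\mathcal C',\,M\ge e^{20}C_1Te^{\theta^2/2}\big)\le n^{-20}P(\mathcal C).$$
Sum over $A$, $\theta$ and $\mathcal P$, and use Lemma 3. □

Let $\mathcal G$ be the event that Lemma 3 holds, and that Lemma 4 holds at all levels in $[-L,T]$ that are integers or multiples of $\ell^{-1/2}$. Then $P(\mathcal G)=1-O(n^{-9})$. Apply Lemma 4 to the smallest block of excess at most 3 in a size class. At each of these levels with an admissible cut,
$$\text{each dyadic size class has at most }CT\text{ blocks of excess at most }3.\tag{A.8}$$

Let $\tau$ be the minimum of $T$ and the level of the first merge that destroys admissibility. Let $\mathcal F$ be the forest consisting of the singletons and the clusters created below level $\tau$. For $A\in\mathcal F$, the *final excess* $\xi_A$ is its excess at its merge or at $\tau$, whichever comes first. On $\mathcal G$ we have $\xi_A\ge-L-T$.

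**Lemma 5** (*Small excess is rare*). *On $\mathcal G$:*

(a) *for $x\ge1$, at most $\ell^7e^{x^2/2}$ clusters of $\mathcal F$ have $\xi_A\le x$;*

(b) *at most $2\ell^7$ clusters of $\mathcal F$ ever have excess above $Q$ while present;*

(c) *each point takes part in at most $C\ell^{17/2}$ merges below level $\tau$.*

**Proof.** (a) We may assume $x\le2\sqrt\ell$. Put $\omega=\ell^{-1/2}$, and let $t_0<\tau$ be a multiple of $\omega$. Call a block at level $t_0$ *low* if its excess is at most $x+\omega$.

Divide the sizes into $O(\ell^{3/2})$ classes of ratio at most $1+\omega$. Two low blocks in one class have $\theta_{AB}\le(x+\omega)(1+1/\ell)$, and the square of this bound is at most $x^2+C$. By Lemma 4 there are at most $C\ell^3e^{x^2/2}$ low blocks.

Consider the clusters with $\xi_A\le x$ whose final level is in $(t_0,t_0+\omega]$. The maximal ones are disjoint. Suppose that together they contain $p$ low blocks and $p'$ other blocks. By (A.4), each of them contains a low block. Summing (A.4) over them therefore gives $px\ge p'x-2Tp$, so $p'\le3Tp$.

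The number of clusters under consideration is at most $2(p+p')\le C\ell^{9/2}e^{x^2/2}$. There are $O(\ell^2)$ choices of $t_0$, which proves (a).

(b) Singletons have excess at most $2L$. Suppose both children of a cluster have final excess at least 1. By (A.3) and Lemma 3 their product is at most $L^2$, so their sum is at most $Q$. Hence a cluster created with excess above $Q$ has a child with final excess below 1. Now apply (a).

(c) By the same observation and induction, no excess exceeds $Q+2\ell^7$. So $g_A\le T+Q+2\ell^7$ for $A\in\mathcal F$. For $i\in A$, (A.2) gives $g_A=G_{ii}+\sum\xi_B$, where $B$ runs over the clusters successively joined to the cluster of $i$. At most $2\ell^7$ terms are below 1, and each is at least $-2T$. Hence there are at most $C\ell^{17/2}$ terms. □

**Lemma 6** (*Large inner products are rare*). *With probability tending to 1, the following holds for all $N$ and all $y\ge0$. Among the merges performed on admissible partitions with at most $N$ clusters, at most $\ell^4N^2e^{-y^2/2}$ have $G_{AB}>y$.*

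**Proof.** We may assume $N\le n$ and, by Lemma 3, $y\le L$. In the partition with $N$ clusters, examine all pairs. In each later partition, examine the pairs containing the newest cluster. This makes at most $N^2$ examinations and includes every pair that is merged.

The identity of the newest cluster is determined by the separate runs, so $\Phi$ preserves it. Apply (A.7) with $U=A$ and $f=-e_B$, where $a\le b$, and with $\mathcal A$ the event that the pair is examined. On $\mathcal G$, the count has expectation at most $3N^2e^{-y^2/2}$. Markov's inequality, for dyadic $N$ and integer $y^2$, completes the proof. □

### A.3. Proofs of the theorems

From now on we work on $\mathcal G$ and on the event of Lemma 6.

**Proof of Theorem 1.** Let $\rho$ be the number of roots of $\mathcal F$, and define
$$Z(u)=\rho+\#\{A\in\mathcal F:\ g_A\ge u\}.$$
Then $Z(-L)=2n$. A cluster present at $t$ with $g_A<t$ has negative final excess. So, by Lemma 5(a),
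$$\text{at most }Z(t)+2\ell^7\text{ clusters are present at any level }t<\tau.\tag{A.9}$$
For $z\ge\ell^{30}$ put
$$\lambda(z)=\sqrt{2\log(z\ell^{-10})},\qquad\lambda'(z)=\sqrt{2\log(z\ell^{10})},\qquad\lambda^*(z)=\lambda'(z)^2/\lambda(z).$$
Each of these equals $\sqrt{2\log z}+O(\log\ell/\sqrt{\log z})$. By Lemma 5(a), at most $z\ell^{-3}$ clusters have $\xi_A\le\lambda(z)$.

*Step 1: $Z$ does not halve too quickly.* At least $Z(u)-2\rho$ non-roots have $g_A\ge u$. All but $z\ell^{-3}$ of them have a sibling with final excess above $\lambda(z)$. By (A.2), their parents have $g\ge u+\lambda(z)$. Hence, for all $u$,
$$2Z(u+\lambda(z))\ge Z(u)-z\ell^{-3}.\tag{A.10}$$
The same argument applies to any single tree of $\mathcal F$.

*Step 2: $Z$ does not halve too slowly.* Suppose $u\ge L$ and $Z(u)\le z$. No singleton has $g_A\ge u$. We claim that
$$\text{all but }2z\ell^{-3}\text{ clusters with }g_A\ge u\text{ have two children with }\xi\le\lambda^*(z).\tag{A.11}$$

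Discard the at most $z\ell^{-3}$ clusters that have a child with $\xi\le\lambda$. For a remaining cluster with children $A',B'$, put $y=G_{A'B'}$. By (A.3), $y>\lambda$ and both children have $\xi\le y^2/\lambda$. So it suffices to count the cases with $y>\lambda'$.

If $j\lambda^2<y^2\le(j+1)\lambda^2$, the merge has level at least $u-2(j+1)\lambda$, by (A.2). Iterating (A.10) gives $Z(u-i\lambda)\le3^iz$. By (A.9), at most $2\cdot9^{j+1}z$ clusters remain at this merge. Lemma 6 bounds the number of cases by
$$\sum_{j\ge1}4\cdot81^{j+1}\ell^4z^2e^{-\max(\lambda'^2,\,j\lambda^2)/2}\le Cz\ell^{-6}+C\ell^{24}\le z\ell^{-3}.$$
This proves (A.11).

The children in (A.11) are non-roots with $g\ge u-\lambda^*$. In addition, all but $2\ell^7$ roots have $g\ge\tau$. So if $u-\lambda^*(z)\le\tau$, then
$$2Z(u)\le Z(u-\lambda^*(z))+5z\ell^{-3}.\tag{A.12}$$

*Step 3: iteration.* For $z_j=4n2^{-j}\ge4\ell^{30}$, put
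$$u_j^-=-L+\sum_{i<j}\lambda(z_i),\qquad u_j^+=L+\sum_{i<j}\lambda^*(z_i).$$
Comparison with an integral gives
$$u_j^\pm=\psi_n(z_j)+O(\sqrt\ell\log\ell).\tag{A.13}$$
By induction, (A.10) and (A.12) give
$$Z(u_j^-)\ge z_j\big(\tfrac12-j\ell^{-3}\big),\qquad Z(u_j^+)\le z_j\big(\tfrac12+5j\ell^{-3}\big),\tag{A.14}$$
the second as long as $u_j^+\le\tau$.

Suppose $\tau<T$. By Lemma 5(c), the merge at $\tau$ creates a cluster larger than $s$. So some tree of $\mathcal F$ has more than $s/2$ points. Apply the first inequality of (A.14) to this tree alone. It contains more than $\ell^{29}$ clusters with
$$g_A\ge c_0(\log s)^{3/2}-C\sqrt\ell\log\ell .$$
By Lemma 5(b), one of them has $g_A\le\tau+Q$. In all cases, therefore,
$$\tau\ge\min\{T,\ c_0(\log s)^{3/2}-C\ell\}.$$
Now $c_0<2$ and $(\log s)^{3/2}\ge(1-3\eta/4)(\log d)^{3/2}$. Thus, under (1), $\tau$ exceeds $\psi_n(N)$ by a positive multiple of $\ell^{3/2}$. All levels $u_j^\pm$ used below are consequently smaller than $\tau$.

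*Step 4: conclusion.* Choose $j$ with $N/4<z_j\le N/2$. By (A.9) and (A.14), fewer than $N$ clusters are present at $u_j^+$. Hence $t_N\le u_j^+$.

For the lower bound, choose $j$ with $8N\le z_j<16N$. If there is no such $j$, or if $u_j^-<L$, the bound $t_N\ge-L$ suffices. Otherwise apply (A.11) with $u=u_j^-$ and $z=Z(u)\ge2N$. The clusters described there are created at levels at least $u-2\lambda^*(z)\ge u-4\sqrt\ell$. The $\rho-1$ merges outside $\mathcal F$ also have at least this level. Together these are at least $N$ merges, so $t_N\ge u_j^--4\sqrt\ell$. Now (A.13) proves (a).

The merges in (b) occur below $\tau$. By Lemmas 5 and 6, all but $N\ell^{-3}+4N\ell^{-6}$ of them have both excesses above $\lambda(N)$ and $G_{AB}\le\lambda'(N)$. Equality in (A.1) then gives
$$\frac{(a-b)^2}{4ab}\le\frac{\lambda'(N)^2}{\lambda(N)^2}-1\le\frac{30\log\ell}{\log N}.\qquad\square$$

**Proof of Theorem 2.** Choose $\eta$ so small that $s\ge n$ and the second condition in (1) always holds. Then $\tau=T$ on $\mathcal G$. We may also assume $g_{[n]}\ge-L$, where $[n]=\{1,\dots,n\}$, since this variable has mean 0 and variance 2.

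Let $\Xi(t)$ be the total excess of the partition at level $t$. By (A.2), $\Xi(t)+t$ is continuous. Its slope is $-(N-1)$ while $N$ clusters remain, and its final value is $g_{[n]}$. Therefore, for $N\ge3$,
$$t_{\lceil N/2\rceil}-t_N\le\frac4N\big(\Xi(t_N)+t_N+L\big).\tag{A.15}$$
It remains to control large excesses.

*Step 1: chains.* Let $A\in\mathcal F$ be created with excess above $Q+3$. Descend repeatedly to the child of larger excess, until reaching a cluster $A_0$ whose excess never exceeded $Q+3$. This gives a chain $A_j=A_{j-1}\cup B_j$, $1\le j\le k$, with $A_k=A$. Put $x_0=Q+3$, and let $x_j$ be the excess of $A_j$ at its creation. Also put
$$r_j=b_j/a_{j-1},\qquad y_j=\max(G_{A_{j-1}B_j},0).$$

As in Lemma 5(b), $B_j$ has excess below 1 at the merge. So the excess $x$ of $A_{j-1}$ at that merge satisfies $y_j^2<Q+2<x\le x_{j-1}$. By (A.1) and (A.2),
$$x_j\le x(1-r_j)+2\sqrt{r_j}\,y_j\le x(1-r_j/2)+2\min\big(y_j^2/x,\ \sqrt{r_j}\,y_j\big).$$
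The last term is at most 2, so $r_j<2$. Square this inequality and use $(1+r)(1-r/2)^2\le1$ on $[0,2]$. We obtain
$$x_j^2\le\frac{a_{j-1}}{a_j}\,x_{j-1}^2+6\min\big(y_j^2,\ x_{j-1}\sqrt{r_j}\,y_j\big).\tag{A.16}$$
In particular, $x_k^2\le x_0^2+6kL^2$.

The sets $B_j$ in the chains of disjoint clusters are all disjoint. By (A.4), each contains a block of excess at most 2 at the integer level preceding its merge. By (A.8), their total number is at most $CT^2\ell=O(\ell^4)$. Thus any partition with $N$ clusters below level $T$ satisfies
$$\sum_A(x_A)_+^2\le CN\ell^2+C\ell^5 .$$

For $N\ge\ell^3$ and $t_N<T$, this gives $\Xi(t_N)\le CN\ell$. By (A.15), a halving then raises the level by at most $C\ell$. Start from $N=\lceil\ell^{31}\rceil$, where Theorem 1 applies, and make $O(\log\ell)$ halvings. The levels stay below $T$ because $c_0<2$. With monotonicity of the heights, this proves (a) and the lower bound in (b).

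Fewer than $\ell^3$ merges have level $T$ or more. By Lemma 5(c), every partition is therefore admissible. Hence (A.16) holds for chains in the whole tree. These chains have $k\le C\ell^4$, and all excesses are at most $C\ell^{5/2}$.

*Step 2: with probability tending to 1, every $y_j$ is at most $y=\sqrt{40\log\ell}$.* For the last $\ell^3$ merges this follows from Lemma 6.

For the others, examine all pairs at the cuts with integer level below $T$. After each merge below $T$, also examine the pairs containing the new cluster. Every chain pair $(A_{j-1},B_j)$ is examined at most one level before it merges. At that cut its excesses are above $Q+2$ and at most 2, respectively.

The map used in Lemma 6 preserves the level of the cut. By Lemma 2(b), it changes excesses by $o(1)$. Apply (A.7) with $\mathcal A$ the event that the pair is examined and has excesses above $Q$ and at most 3, respectively.

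By Lemma 5, the number of such examinations is at most $C\ell^7\cdot\ell^7\cdot T$ on $\mathcal G$. It is always at most $n^3$, so its expectation is at most $\ell^{16}$. The probability of failure is thus at most $3\ell^{16}e^{-y^2/2}+o(1)\to0$.

*Step 3: few of the $B_j$ matter.* Fix a chain and put $a=a_k$. When (A.16) is iterated, its $j$th increment receives the weight $a_j/a$. If $b_j<a\ell^{-10}$, the weighted increment is at most $C\ell^3\sqrt{b_j/a}\le C\ell^{-2}$. These indices contribute at most $C\ell^2$ in total.

Now suppose that $b_j\ge a\ell^{-10}$ and that $B_j$ merges below $T$. Let $t_0$ be the preceding integer level. At $t_0$, suppose $B_j$ consists of $p$ blocks of excess at most 2 and $p'$ other blocks. Then $p\le CT\ell$ by (A.8), and $1\ge p'-2Tp$ by (A.4). So there are at most $C\ell^4$ blocks, and one of them has at least $a\ell^{-15}$ points.

Call a block *small* if it has at most $a\ell^{-60}$ points. A cluster $F\subset B_j$ made only of small blocks has at most $a\ell^{-55}$ points. At its merge it coexists with a cluster $F'$ that is at least $\ell^{40}$ times larger. Since $\theta_{FF'}\ge G_{FF'}\ge-2R$, its excess then satisfies
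$$x_F\ge-4R\ell^{-20}-C\ell^{5/2}\ell^{-40}\ge-\ell^{-9}.$$

Account for each maximal such $F$ at the moment it is absorbed. The argument for (A.4) then gives
$$1>-C\ell^{-5}+\sum_{V\subset B_j\text{ not small}}\big(x_V(t_0)-1\big).$$
So $B_j$ contains a block of excess at most 3 with size in $[a\ell^{-60},a]$. This range meets $O(\log\ell)$ dyadic classes. By (A.8) and disjointness, there are at most $CT^2\log\ell$ such indices $j$.

At most $\ell^3$ further indices correspond to merges at level $T$ or more. By Step 2, each index of these two kinds contributes at most $C\log\ell$. Therefore $x_k^2\le CT^2\log^2\ell$.

We have shown that every excess is at most $CT\log\ell$. So (A.15) gives
$$t_{\lceil N/2\rceil}\le(1+4/N)\,t_N+CT\log\ell .$$
From $N=\lceil\ell^3\rceil$, we reach $N=2$ in $O(\log\ell)$ halvings. The product of the factors $1+4/N$ is bounded. Hence $t_2\le CT\log^2\ell$. □

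**Proof of Theorem 3.** Normalize so that $\mu_1=0$ and $\sigma_1=1$. The notation above refers to the dendrogram of the first sample alone. The joint run agrees with it until the first merge involving some $Y_j$. Let $t_*$ be the level of that merge.

Let $\Pi$ project onto a fixed hyperplane orthogonal to $\mu_2$, and put $W_A=X^{\mathsf T}e_A$. By tameness, $\|W_A\|^2\le2d$. The $Y_j$ are independent of the $2n-1$ clusters $A$. So, with probability tending to 1, for all $A$ and $j$,
$$\|\Pi W_A\|^2\ge d+\sqrt d\,g_A-Ca\ell,\qquad\|\Pi Y_j\|^2\ge\sigma_2^2(d-C\sqrt{d\ell}),\qquad|\langle\Pi W_A,\Pi Y_j\rangle|\le C\sigma_2\sqrt{d\ell}.$$
The first bound uses $\max_i\|X_i-\Pi X_i\|^2\le C\ell$. Since $\Delta(A,Y_j)\ge\|\Pi W_A-\sqrt a\,\Pi Y_j\|^2/(a+1)$, the level of $\Delta(A,Y_j)$ is at least
$$\frac{g_A+a\delta}{a+1}-C\sigma_2^2\sqrt\ell.\tag{A.17}$$
Likewise, every $\Delta(Y_i,Y_j)$ has level $\delta+O(\sigma_2^2\sqrt\ell)$.

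(b) We have $g_A\ge-L$ and $\sigma_2^2=1+\delta/\sqrt d$. So all these levels exceed $\delta/3$, which exceeds $t_2$ by Theorem 2.

(a) Here $\sigma_2\to1$ and $-C\sqrt\ell\le t_*\le\delta+C\sqrt\ell$. If $N_*<\ell^{31}$, Theorem 1 gives $t_*\ge(c_0-o(1))\ell^{3/2}$. This forces $\beta\ge1$, in agreement with the claim.

If $N_*\ge\ell^{31}$, Theorem 1 gives $t_*=\psi_n(N_*)+o(\ell^{3/2})$, and in particular $t_*<T$. It then suffices to prove $t_*\ge\delta-C\ell$.

This is clear if the merge joins two points of the second sample. If it joins $A$ and $Y_j$, then (A.17) gives
$$a(\delta-t_*)\le-x_A(t_*)+Ca\sqrt\ell .$$
So we need $-x_A(t_*)\le Ca\ell$. If $a\ge\sqrt\ell$ or $t_*\le\ell$, this follows from $g_A\ge-L$.

In the remaining case, (A.5) shows that every cluster with fewer than $\sqrt\ell$ points has $|g|<\ell$, and hence negative excess. By Lemma 5, some cluster $B$ present at $t_*$ has $0\le x_B\le Q$. It therefore has $b>a$. Now (A.1) and part 5 of Lemma 3 give $x_A\ge-2(\ell+2L)-Q\ge-C\ell$. □

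**Proof of Theorem 4.** Write the observations as $(X_i,\zeta_i)$ with $\zeta_i\in\mathbb R^q$, and put $\nu=\sum_j\nu_j/\sqrt d$. Lemmas 1–3 hold unchanged, with $G$ formed from $X$ and with $\Phi$ acting only on $X$. The relations (A.1)–(A.4) hold with $\tilde G=G+\zeta\zeta^{\mathsf T}/\sqrt d$. We show that $\tilde G_{AB}-G_{AB}$ is negligible for the blocks of admissible partitions, including when $A=B$.

With probability $1-O(n^{-10})$, we have $\max_i\|\zeta_i\|^2\le C\nu\sqrt d\,\ell$, and we work on this event. Fix a cut, a partition $\mathcal P$, a block $A$ and a coordinate $j$ with $\nu_j>0$. Put
$$m_{Aj}=(a\nu_j)^{-1/2}\sum_{i\in A}\zeta_{ij},\qquad y=\min\{1,\,1/(\nu\sqrt n)\}.$$
Shift $\zeta_{ij}$ by $\mp y\sqrt{\nu_j/a}$ for all $i\in A$. This lowers squared distances by at most $C\sqrt\ell$ units of $2\sqrt d/a$. At the same time apply $\Phi$ with $U=A$ and $w=\ell e_A$. If $\mathcal P$ is tame, this adds $\ell-o(1)$ units. So the combined map preserves $\mathcal C$.

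The logarithm of its density ratio is at least $\pm ym_{Aj}-\ell R-\ell^2-1$. As in (A.7),
$$P\big(\mathcal C,\ \mathcal P\text{ tame},\ y|m_{Aj}|>2\ell R\big)\le2e^{-\ell R/2}P(\mathcal C).$$
Sum over all choices. With probability $1-O(n^{-10})$, every block of an admissible partition satisfies
$$0\le\tilde G_{AA}-G_{AA}=\sum_j\nu_jm_{Aj}^2/\sqrt d\le4\ell^2R^2(\nu+\nu^3n).$$
This is negligible because $\nu\le n^{-1/3-\eta}$. The Cauchy–Schwarz inequality gives the same bound for $|\tilde G_{AB}-G_{AB}|$.

Add this event to $\mathcal C'$ and to $\mathcal G$. The negligible differences are absorbed as follows. The tail bounds in Lemma 3 hold equally with $L-1$ in place of $L$. The inequality $G_{AB}+y_B\le\theta'$ in Lemma 4 has a margin of order $\kappa$. The expectation in Lemma 6 changes by a bounded factor. Finally, $\Phi$ changes $\tilde G_{AA}$ and $G_{AA}$ by the same amount, and $\tilde G_{[n][n]}\ge g_{[n]}$. The proofs of Lemma 5 and of Theorems 1 and 2 therefore apply to $\tilde G$. □
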